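\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{OB}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\cc}{\mathbb C}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ff}{\mathbb F}
\newcommand{\bg}{\beta_{\mathrm g}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A barrier for TPP triples with a subgroup member]{A character degree barrier for\\ Triple Product Property triples\\ with a subgroup member}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of \textsc{Cohn} and \textsc{Umans} bounds the exponent $\omega$ of matrix multiplication by means of three subsets $S$, $T$, $U$ of a finite group $G$ that have the Triple Product Property (TPP). It has been conjectured that three subgroups never give a nontrivial bound.

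We prove for every finite group that $|S||T||U|\le b(G)|G|$ as soon as one of the three sets is a subgroup, where $b(G)$ is the largest character degree. The factor $b(G)$ is best possible. Hence the usual form of the Cohn--Umans inequality, in which all degrees are estimated by the largest one, never yields $\omega<3$ for such a triple. For the finer form, which uses all degrees, we reach the same conclusion if the subgroup is abelian, and for triples of subgroups in groups of nilpotency class $2$ and in some further $p$-groups. For arbitrary groups the finer question stays open, and we bound the possible gain. In contrast, every bound that can be obtained from arbitrary subsets can be obtained, in another group, from three sets that are each a product of two subgroups.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Matrix Multiplication in Group Algebras}
\noindent Let $\omega$ be the exponent of matrix multiplication over $\cc$. \textsc{Cohn} and \textsc{Umans} showed in \cite{CU} how to derive upper bounds for $\omega$ from the following configurations. All groups in this article are finite.

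\begin{defi}[Triple Product Property]
For a nonempty subset $X$ of a group $G$ put $Q(X):=\{xy^{-1}:x,y\in X\}$. Three nonempty subsets form a \emph{TPP triple} $(S,T,U)$ of $G$ if the only solution of $q_1q_2q_3=1$ in $Q(S)\times Q(T)\times Q(U)$ is $(1,1,1)$. The sets $S$, $T$, $U$ are the \emph{members} of the triple, and $|S||T||U|$ is its \emph{size}.
\end{defi}

We write $\Irr(G)$ for the set of complex irreducible characters of $G$ and put
\[
D_r(G):=\sum\nolimits_{\chi\in\Irr(G)}\chi(1)^r,\qquad b(G):=\max\nolimits_{\chi\in\Irr(G)}\chi(1).
\]

\begin{theorem}\textup{\cite[Thm.~4.1]{CU}, \cite[Cor.~1.9]{CKSU}}
Every TPP triple $(S,T,U)$ of $G$ satisfies
\begin{align}
(|S||T||U|)^{\omega/3}&\le D_\omega(G),\qquad\text{and therefore}\label{eq:fine}\\
(|S||T||U|)^{\omega/3}&\le b(G)^{\omega-2}|G|.\label{eq:usual}
\end{align}
\end{theorem}

As noted in \cite{CKSU}, the theorem is normally applied in the form \eqref{eq:usual}. This form excludes $\omega=3$ iff the size of the triple exceeds $b(G)|G|$. The finer form \eqref{eq:fine} does so iff the size exceeds $D_3(G)$, the \emph{sum of the cubes}. For $2\le w\le3$ we say that a triple \emph{certifies} $w$ if
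\[
(|S||T||U|)^{w/3}>D_w(G).
\]
Since $D_r(G)^{1/r}$ is nonincreasing in $r$, this implies $\omega<w$. \textsc{Cohn}, \textsc{Kleinberg}, \textsc{Szegedy} and \textsc{Umans} \cite{CKSU} constructed triples in wreath products that certify $2.41$.

\subsection{Earlier Work on Triples of Subgroups}
\noindent Many of the first examples in \cite{CU} are triples of subgroups, and some of them have size $|G|^{3/2-o(1)}$, where the exponent $3/2$ is optimal. However, the known triples that give $\omega<3$ do not consist of subgroups (see \cite[Sec.~2]{BCGPU}). Let $\bg(G)$ be the \emph{TPP subgroup capacity}, the largest size of a TPP triple of subgroups of $G$. \textsc{Hedtke} and \textsc{Murthy} \cite{HM} computed $\bg(G)/D_3(G)$ for many groups. The largest value in their tables is $8/9$, which occurs for $D_8\times D_8$. \textsc{Hedtke} \cite{Hedtke} records the conjecture that subgroups will never lead to a nontrivial bound. We read it as
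\begin{equation}\label{eq:conj}
\bg(G)\le D_3(G).
\end{equation}

The earlier results in this direction depend on the structure of the group or on the position of the subgroups in it. A triple of subgroups with a normal member has size at most $|G|$ by \cite[Thm.~3.5]{HM}, and \cite{Hedtke} extends this to a bound in terms of normal cores. \textsc{Blasiak}, \textsc{Church}, \textsc{Cohn}, \textsc{Grochow} and \textsc{Umans} \cite{BCCGU} proved a barrier for three Young subgroups of a symmetric group. \textsc{Blasiak}, \textsc{Cohn}, \textsc{Grochow}, \textsc{Pratt} and \textsc{Umans} \cite[Thm.~3.6]{BCGPU} showed that subgroups with large normalizers cannot lead to $\omega=2$. \textsc{Murthy} proved $\bg(G)\le\frac{p^2}{2p-1}|G|$ if $G$ has an abelian normal subgroup of prime index $p$ \cite{MurthyA}, and $\bg(G)<[G:Z(G)]^{1/2}|G|$ if $G$ has nilpotency class $2$ \cite{MurthyB}.

\subsection{The Results of this Work}
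\noindent Our main result holds in every group, and it needs only one subgroup.

\begin{theorem}\label{th:main}
Let $(S,T,U)$ be a TPP triple of $G$ in which at least one member is a subgroup.
\begin{enumerate}
\item[(i)] We have $|S||T||U|\le b(G)|G|$, with strict inequality if $G$ is nonabelian.
\item[(ii)] If this subgroup is abelian, then $|S||T||U|\le D_3(G)$.
\end{enumerate}
\end{theorem}

Part (i) proves the conjecture for the form \eqref{eq:usual}: no triple with a subgroup member yields $\omega<3$ through this inequality. For each value of $b(G)$, both parts are asymptotically sharp, and for three subgroups (i) is sharp up to a factor $2$ (example~\ref{ex:sharp}).

We do \emph{not} prove \eqref{eq:conj} for all groups. In general we show that a triple with a subgroup member can gain from \eqref{eq:fine} only as much as the spread of the character degrees allows (theorem~\ref{th:flat}). For example, if $A$ is abelian and $|A|\ge k\ge2$, such a triple of $A\wr\Sym_k$ certifies no $w\le 3-3k/(2|A|)$. We prove \eqref{eq:conj} itself in the following cases. The first one explains the value $8/9$ found in \cite{HM}.

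\begin{theorem}\label{th:nil}
\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is nonabelian of nilpotency class $2$, then $\bg(G)\le\frac89D_3(G)$. The constant is optimal.
\item[(ii)] A $p$-group $G$ satisfies \eqref{eq:conj} if $b(G)\le p^2$, and also if its class is less than $p$ and $b(G)\le p^p$. In particular, \eqref{eq:conj} holds for all $p$-groups of order at most $p^p$.
\end{enumerate}
\end{theorem}

Finally we show that the barrier disappears completely if each member may be a product of two subgroups.

\begin{theorem}\label{th:two}
Let $2\le w\le3$. If some TPP triple of some group certifies $w$, then there is a group with mutually conjugate subgroups $H_1,K_1,H_2,K_2,H_3,K_3$ such that $(H_1K_1,H_2K_2,H_3K_3)$ is a TPP triple that certifies $w$.
\end{theorem}

\section{Basic Concepts}
\noindent This section fixes notation and collects elementary facts. For character theory we refer to \cite{Isaacs}.

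The TPP does not depend on the order of the members: the equation $q_1q_2q_3=1$ can be rotated and inverted, and $Q(X)^{-1}=Q(X)$. It is preserved by direct products of triples. It is also preserved by right translation of a member, because $Q(Xg)=Q(X)$.

We have $D_2(G)=|G|$ and $D_r(G\times H)=D_r(G)D_r(H)$. If $A\le G$ is abelian, then $b(G)\le[G:A]$.

We write elements of the group algebra as $a=\sum_g a_gg\in\cc G$. Let $\rho_\chi$ be a representation with character $\chi$. The Wedderburn decomposition of $\cc G$ gives
\begin{equation}\label{eq:ideal}
\dim(\cc G\,a\,\cc G)=\sum_{\chi:\ \rho_\chi(a)\ne0}\chi(1)^2\le b(G)\sum_\chi\chi(1)\rank\rho_\chi(a)=b(G)\dim(a\,\cc G).
\end{equation}

\begin{defi}[mean degree]
The \emph{Plancherel measure} gives $\chi\in\Irr(G)$ the probability $\chi(1)^2/|G|$. The \emph{mean degree} $\delta(G)$ is the geometric mean of $\chi(1)$ with respect to this measure.
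\end{defi}

\begin{lemma}\label{lem:degrees}
Let $w\ge2$ and $N\le G$.
\begin{enumerate}
\item[(i)] $D_w(G)\ge\delta(G)^{w-2}|G|$.
\item[(ii)] $\delta(G)\ge b(G)^{1/2}$.
\item[(iii)] $D_w(G)\le[G:N]^{w-1}D_w(N)$ \textup{(compare \cite[Lem.~1.2]{CKSU})}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) is the inequality of the arithmetic and geometric means.

(ii) Choose $\sigma\in\Irr(G)$ of degree $b(G)$, and give the pair $(\chi,\chi')$ the weight
\[
\frac{\ip{\chi\chi',\sigma}\,\chi(1)\chi'(1)}{b(G)|G|}.
\]
Since $\sum_{\chi'}\ip{\chi',\bar\chi\sigma}\chi'(1)=\chi(1)b(G)$, this is a probability distribution, and both marginals are the Plancherel measure. Every pair of positive weight has $\chi(1)\chi'(1)\ge b(G)$. Taking geometric means gives $\delta(G)^2\ge b(G)$.

(iii) Put $r:=[G:N]$. For $\psi\in\Irr(N)$, every constituent of $\psi^G$ has degree at most $r\psi(1)$. By Frobenius reciprocity,
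\[
D_w(G)=\sum_\psi\psi(1)\sum_\chi\ip{\chi,\psi^G}\chi(1)^{w-1}\le\sum_\psi\psi(1)\,(r\psi(1))^{w-2}\,r\psi(1)=r^{w-1}D_w(N).\qedhere
\]
\end{proof}

\section{An Upper Bound for Triples with a Subgroup Member}\label{sec:main}
\noindent In this section we prove theorem~\ref{th:main}, show that it is sharp, and extend it to progressions.

\subsection{A Rank Inequality}
\noindent The idea is to read the TPP as a statement about two-sided ideals of $\cc G$. The argument is of the same kind as the rank bound of \textsc{Haemers} \cite{Haemers} for independent sets in graphs.

Let $(S,T,U)$ be a TPP triple of $G$. For $a\in\cc G$ let $M(a)$ be the matrix with rows and columns indexed by $S\times T$ and entries
\[
M(a)_{(s,t),(s',t')}:=a_g,\qquad\text{where } g=ss'^{-1}t't^{-1}.
\]

\begin{lemma}\label{lem:rank}
For all $a\in\cc G$ we have $\rank M(a)\le\dim(\cc G\,a\,\cc G)$. If $a$ is supported on $Q(U)$, then $M(a)$ is $a_1$ times the identity matrix.
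\end{lemma}

\begin{proof}
The entry above is the coefficient of $s'^{-1}t'$ in $s^{-1}at$. So the rows of $M(a)$ are the images of the elements $s^{-1}at\in\cc G\,a\,\cc G$ under one linear map. This gives the first statement.

Now let $a$ be supported on $Q(U)$ and suppose that the entry is nonzero. Then $g^{-1}\in Q(U)$ and $(ss'^{-1})(t't^{-1})g^{-1}=1$. The TPP forces $s=s'$ and $t=t'$. The diagonal entries equal $a_1$.
\end{proof}

\begin{theorem}\label{th:general}
Let $(S,T,U)$ be a TPP triple of $G$ and let $H$ be a subgroup of $G$ with $H\subseteq Q(U)$. Then for every $\psi\in\Irr(H)$,
\begin{equation}\label{eq:key}
|S||T|\le\sum_{\chi:\ \ip{\chi_H,\psi}>0}\chi(1)^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:both}
|S||T|\le 1+b(G)\bigl([G:H]-1\bigr)\qquad\text{and}\qquad |S||T|\,D_1(H)\le D_3(G).
\end{equation}
\end{theorem}

\begin{proof}
Let $a:=\frac{\psi(1)}{|H|}\sum_{h\in H}\overline{\psi(h)}\,h$. This element is supported on $Q(U)$ and has $a_1\neq0$. The matrix $\rho_\chi(a)$ is the projection onto the $\psi$-isotypic component of $\rho_\chi|_H$, so it is nonzero iff $\ip{\chi_H,\psi}>0$. Now \eqref{eq:key} follows from lemma~\ref{lem:rank} and \eqref{eq:ideal}.

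For $\psi=1_H$ the sum in \eqref{eq:key} runs over the constituents of the permutation character $(1_H)^G$. One of them is $1_G$, and the degrees of the others add up to at most $[G:H]-1$. This proves the first inequality in \eqref{eq:both}.

For the second one, multiply \eqref{eq:key} by $\psi(1)$ and sum over $\psi$:
\[
|S||T|\,D_1(H)\le\sum_\chi\chi(1)^2\sum_\psi\ip{\chi_H,\psi}\psi(1)=\sum_\chi\chi(1)^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}]
We may assume that $U$ is the subgroup, and we apply \eqref{eq:both} with $H=U$. The first inequality gives
\[
|S||T||U|\le b(G)|G|-(b(G)-1)|U|,
\]
which is (i). If $U$ is abelian, then $D_1(U)=|U|$ and the second inequality is (ii).
\end{proof}

The same proof applies if $U$ is a left or right coset of a subgroup, because then $Q(U)$ is a subgroup of order $|U|$.

\begin{cor}\label{cor:p}
Every nonabelian $p$-group satisfies $\bg(G)\le b(G)|G|/p$.
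\end{cor}

\begin{proof}
We have $\bg(G)<b(G)|G|$, and both numbers are powers of $p$.
\end{proof}

In particular, $\bg(G)=|G|$ for every $p$-group with $b(G)=p$. For groups with an abelian subgroup of index $p$ this is proved in \cite{MurthyA}, and groups of class $2$ are treated in \cite{MurthyB}.

\subsection{Sharpness}
\noindent The next example borrows from \cite[Sec.~2]{CKSU} the device of removing zero from a cyclic factor.

\begin{ex}\label{ex:sharp}
Let $K$ be any group of order $n\ge2$ and let $m\ge2$. Let $A$ be the free $\zz_m$-module with basis $(e_k)_{k\in K}$, on which $K$ acts by $k\cdot e_l=e_{kl}$, and put $G:=A\rtimes K$. The character $a\mapsto\exp(2\pi i\,a(1)/m)$ of $A$, where $a(1)$ is the coefficient of $e_1$, has trivial stabilizer in $K$. It therefore induces an irreducible character of $G$, and $b(G)=[G:A]=n$. For a nonempty set $J\subseteq\zz_m\setminus\{0\}$ put
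\[
S:=K,\qquad T:=\{(je_1)k: j\in J,\ k\in K\},\qquad U:=\{a\in A: a(1)=0\}.
\]
An element of $Q(T)$ has the form $q=(je_1)k(-j'e_1)$ with $j,j'\in J$. Suppose that $sq\in U$ for some $s\in S$. Then $s=k^{-1}$ and $sq=je_{k^{-1}}-j'e_1$. Since $j'\ne0$, this lies in $U$ only if $k=1$ and $j=j'$. So $(S,T,U)$ is a TPP triple, and its size is
\[
n\cdot|J|n\cdot m^{n-1}=\frac{|J|}{m}\,b(G)|G|.
\]

For $|J|=m-1$ the size is $(1-\frac1m)b(G)|G|\ge(1-\frac1m)D_3(G)$. Letting $m\to\infty$, we see that both parts of theorem~\ref{th:main} are asymptotically sharp for each value of $b(G)$, even when two members are subgroups.

For $J=\{1\}$ a right translate of $T$ is a conjugate of $K$, so that $\bg(G)\ge b(G)|G|/m$. With $m=2$ we get three subgroups whose size is half of the bound in (i). With $m=p$ and $K$ a $p$-group we get equality in corollary~\ref{cor:p}.
\end{ex}

\subsection{Progressions}
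\noindent The argument tolerates a small error. This allows us to replace the subgroup by a set that is only approximately closed under multiplication.

\begin{theorem}\label{th:approx}
Let $(S,T,U)$ be a TPP triple of $G$ and put $m:=\lceil\log_2|G|\rceil+1$. Let $W\subseteq G$ be a nonempty set such that every product of $m$ elements of $Q(W)$ lies in $Q(U)$. Then $|S||T||W|\le\frac83\,b(G)|G|$.
\end{theorem}

\begin{proof}
We let $\cc G$ act on itself by left multiplication, with $G$ as an orthonormal basis. The trace of $c\in\cc G$ is then $|G|c_1$. Put $\nu:=|W|^{-2}\sum_{x,y\in W}xy^{-1}$. This operator is positive semidefinite, its largest eigenvalue is $1$, and its trace is $|G|/|W|$. Let $e$ be its spectral projection for the eigenvalues that are at least $\frac12$. Then $e$ is a polynomial in $\nu$, so $e\in\cc G$, and $\dim(e\,\cc G)\le2|G|/|W|$.

The element $a:=\nu^m$ is supported on $Q(U)$, and $a_1\ge1/|G|$ because its trace is at least $1$. The eigenvalues of $c:=a-ae$ lie in $[0,2^{-m}]$, and so
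\[
\sum\nolimits_g|c_g|^2\le4^{-m}\le a_1^2/4 .
\]
By the TPP the elements $s'^{-1}t'$ with $(s',t')\in S\times T$ are distinct. Hence each coefficient of $c$ occurs at most once in a row of $M(c)$, and the squared Frobenius norm of $M(c)$ is at most $|S||T|a_1^2/4$.

By lemma~\ref{lem:rank} we have $M(ae)+M(c)=a_1I$. So $M(c)$ acts as the scalar $a_1$ on the kernel of $M(ae)$, and this kernel has dimension at most $|S||T|/4$. With lemma~\ref{lem:rank} and \eqref{eq:ideal} we obtain
\[
\tfrac34|S||T|\le\rank M(ae)\le b(G)\dim(e\,\cc G)\le 2b(G)|G|/|W|.\qedhere
\]
\end{proof}

\begin{ex}
Let $U=\{u_1^{i_1}\cdots u_r^{i_r}:0\le i_j<L_j\}$ with commuting elements $u_j$. Let $W$ be the subset given by $i_j\le(L_j-1)/m$ for all $j$. It satisfies the hypothesis of theorem~\ref{th:approx}, and $m^r$ of its translates cover $U$. Therefore $|S||T||U|\le\frac83m^r\,b(G)|G|$. A triple that has a progression of bounded rank as a member can thus exceed $b(G)|G|$ at most by a factor that is polylogarithmic in $|G|$.
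\end{ex}

\section{On the Sum of the Cubes}\label{sec:cubes}
\noindent We now turn to the finer inequality \eqref{eq:fine} for subgroups that need not be abelian.

\subsection{A Bound for Arbitrary Groups}

\begin{defi}[flatness]
The \emph{flatness} of a group $G\ne1$ is
\[
\theta(G):=\frac{\log\bigl(|G|/b(G)^2\bigr)}{\log\bigl(|G|/\delta(G)^2\bigr)}\in(0,1].
\]
\end{defi}

The numerator is the min-entropy of the Plancherel measure and the denominator is its Shannon entropy. Both are additive under direct products. So the flatness of a direct product is at least the smallest flatness of a factor.

\begin{theorem}\label{th:flat}
If a TPP triple of $G\ne1$ has a subgroup member and certifies $w$, then
\[
w>\frac{6}{3-\theta(G)}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} and lemma~\ref{lem:degrees}~(i) give $(b(G)|G|)^{w/3}>\delta(G)^{w-2}|G|$. Write $\theta(G)=h_\infty/h$ with the numerator and denominator of the definition. After taking logarithms, the inequality reads
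\[
\tfrac w2\log|G|-\tfrac w6h_\infty>\tfrac w2\log|G|-\tfrac{w-2}2h.
\]
Hence $3(w-2)>w\,\theta(G)$.
\end{proof}

The lower bound tends to $3$ as $\theta(G)\to1$. We apply it to wreath products, the groups in which the constructions of \cite{CKSU} take place.

\begin{cor}\label{cor:wreath}
Let $A$ be abelian with $|A|\ge k\ge2$. If a TPP triple of $G=A\wr\Sym_k$ has a subgroup member and certifies $w$, then $w>3-3k/(2|A|)$.
\end{cor}

\begin{proof}
Let $N:=A^k$. Give the pair $(\chi,\lambda)\in\Irr(G)\times\Irr(N)$ the probability $\ip{\chi_N,\lambda}\chi(1)/|G|$. Then $\chi$ follows the Plancherel measure and $\lambda=(\lambda_1,\dots,\lambda_k)$ is uniform. Let $c(\lambda)$ be the number of pairs $i<j$ with $\lambda_i=\lambda_j$. Its expectation is $\binom k2/|A|$.

Since $n!\le2^{\binom n2}$ for all $n$, the stabilizer of $\lambda$ in $\Sym_k$ has order at most $2^{c(\lambda)}$. If $\lambda$ occurs in $\chi_N$, then so does its whole orbit, and $\chi(1)\ge k!\,2^{-c(\lambda)}$. Together with $b(G)\le k!$ this yields
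\[
2\log_2\frac{b(G)}{\delta(G)}\le\frac{k(k-1)}{|A|}\qquad\text{and}\qquad\log_2\frac{|G|}{\delta(G)^2}\ge\log_2\frac{k^k}{k!}\ge k-1.
\]
The quotient of the two left-hand sides is $1-\theta(G)$. So $\theta(G)\ge1-k/|A|$, and theorem~\ref{th:flat} gives $w>6/(2+k/|A|)\ge3-3k/(2|A|)$.
\end{proof}

\begin{ex}
In $\zz_{17}^3\wr\Sym_2$ there are subsets that prove $\omega<2.9088$, see \cite[Sec.~2]{CKSU}. No triple with a subgroup member certifies $2.999$ in this group or in any of its direct powers.
\end{ex}

\subsection{$p$-Groups with Small Character Degrees}
\noindent We use the orbit method in the following form, see \cite{BS,GS}. Let $G$ be a $p$-group of class less than $p$, let $L$ be its Lazard Lie ring, and put $L^*:=\Hom(L,\mathbb Q/\zz)$. For $\xi\in L^*$ define $B_\xi\colon L\to L^*$ by $B_\xi(x)(y):=\xi([x,y])$. The irreducible characters of $G$ correspond bijectively to the coadjoint orbits in $L^*$. If $\chi$ corresponds to the orbit $\Omega$, then $\chi(1)^2=|\Omega|=|B_\xi(L)|$ for every $\xi\in\Omega$.

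\begin{lemma}\label{lem:lazard}
If $G$ is a $p$-group of class less than $p$, then $\delta(G)\ge b(G)^{1-1/p}$.
\end{lemma}

\begin{proof}
By the orbit method, $\delta(G)^2$ is the geometric mean of $|B_\xi(L)|$ over all $\xi\in L^*$. Choose $\eta$ with $|B_\eta(L)|=b(G)^2$, and fix $\xi$. Consider the additive map
\[
x(t)\mapsto(B_\xi+tB_\eta)\,x(t)
\]
on the polynomials of degree at most $p-2$ with coefficients in $L$. For a polynomial in the kernel, each coefficient is determined modulo $\ker B_\eta$ by the higher ones. So the image has at least $|B_\eta(L)|^{p-1}$ elements.

A polynomial in the image has degree at most $p-1$. It is determined by its values at $0,\dots,p-1$, because the Vandermonde determinant is prime to $p$. Its value at $j$ lies in $B_{\xi+j\eta}(L)$. Therefore
\[
\prod\nolimits_{j=0}^{p-1}|B_{\xi+j\eta}(L)|\ge b(G)^{2(p-1)}.
\]
The geometric mean of the left-hand side over all $\xi$ is $\delta(G)^{2p}$.
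\end{proof}

\begin{proof}[Proof of theorem~\ref{th:nil}~(ii)]
For abelian groups the claim is part of theorem~\ref{th:main}, so let $G$ be nonabelian. We have $\delta(G)\ge b(G)/p$, by lemma~\ref{lem:degrees}~(ii) in the first case and by lemma~\ref{lem:lazard} in the second. Corollary~\ref{cor:p} and lemma~\ref{lem:degrees}~(i) give
\[
\bg(G)\le b(G)|G|/p\le\delta(G)|G|\le D_3(G).
\]
A $p$-group of order at most $p^p$ belongs to the second case.
\end{proof}

\subsection{Groups of Nilpotency Class 2}
\noindent In the next two lemmas $G$ is a $p$-group with $G'\le Z(G)$, and $[x,y]=xyx^{-1}y^{-1}$. Put $\Xi:=\Hom(G',\cc^\times)$. Each $\xi\in\Xi$ gives an alternating bicharacter $\ip{x,y}_\xi:=\xi([x,y])$ on $G$. Let $Z_\xi$ be its radical and $d_\xi:=[G:Z_\xi]^{1/2}$.

If $\chi\in\Irr(G)$ lies over $\xi$, then $Z_\xi$ consists of the elements that act as scalars in $\rho_\chi$. As $G/Z_\xi$ is abelian, $\chi(1)=d_\xi$ by \cite[Thm.~2.31]{Isaacs}. The squared degrees of the characters over $\xi$ add up to $[G:G']$. Hence
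\begin{equation}\label{eq:avg}
\frac{D_3(G)}{|G|}=\frac1{|\Xi|}\sum_{\xi\in\Xi}d_\xi .
\end{equation}

The first lemma rests on the $p$-adic divisibility of character sums, in the spirit of the theorems of \textsc{Chevalley}--\textsc{Warning} and \textsc{Ax} \cite{Ax}.

\begin{lemma}\label{lem:gauss}
We have $\bg(G)\le b(G)^{1/2}|G|$.
\end{lemma}

\begin{proof}
Let $(S,T,U)$ be a TPP triple of subgroups. For $r=(s,t,u)\in S\times T\times U$ put $q(r):=stu$. The set $R:=\{r:q(r)\in G'\}$ is the kernel of a homomorphism to $G/G'$, so
\[
|S||T||U|/|G|\le|R|/|G'|.
\]
For $r=(s,t,u)$ and $r'=(s',t',u')$ in $R$ we have $q(r)q(r')=[u,s't'][t,s']\,q(rr')$. Since $s't'\equiv u'^{-1}$ modulo $G'$, this means
\begin{equation}\label{eq:quad}
q(rr')=q(r)\,q(r')\,[s',t]\,[u,u'].
\end{equation}

Put $\Gamma_\xi:=\sum_{r\in R}\xi(q(r))$. By the TPP, $q(r)=1$ has exactly one solution, and so $\sum_\xi\Gamma_\xi=|G'|$. These sums lie in a cyclotomic field of $p$-power conductor. The $p$-adic valuation has a unique extension $v$ to this field, and in particular $v$ is invariant under complex conjugation. There is a $\xi$ with $v(\Gamma_\xi)\le v(|G'|)$, which we fix. Note that $\Gamma_\xi\ne0$.

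For $z\in T\cap G'$, the substitution $t\mapsto tz$ shows $\Gamma_\xi=\xi(z)\Gamma_\xi$. So $\xi$ is trivial on $T\cap G'$, and likewise on $U\cap G'$. Hence $\ip{\,,\,}_\xi$ is trivial on $T\times T$ and on $U\times U$. For $f:=\xi\circ q$, equation \eqref{eq:quad} becomes
\[
f(rr')=f(r)f(r')\ip{s',t}_\xi .
\]
Let $R_0$ be the subgroup of all $r\in R$ with $\ip{s',t}_\xi=1$ for every $r'\in R$. Then
\[
|\Gamma_\xi|^2=\sum_{r,r'\in R}f(rr')\overline{f(r')}=\sum_{r\in R}f(r)\sum_{r'\in R}\ip{s',t}_\xi=|R|\sum_{r\in R_0}f(r).
\]
The restriction of $f$ to $R_0$ is a homomorphism and $\Gamma_\xi\ne0$, so $|\Gamma_\xi|^2=|R||R_0|$. This number is a power of $p$ with valuation $2v(\Gamma_\xi)$. By the choice of $\xi$ we get $|R||R_0|\le|G'|^2$, and therefore
\[
\Bigl(\frac{|S||T||U|}{|G|}\Bigr)^2\le\frac{|R|^2}{|G'|^2}\le[R:R_0]\le|TZ_\xi/Z_\xi|\le d_\xi\le b(G).
\]
The third inequality holds because $R_0$ contains the kernel of $r\mapsto tZ_\xi$. The fourth holds because $TZ_\xi/Z_\xi$ is isotropic for a nondegenerate bicharacter on $G/Z_\xi$.
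\end{proof}

\begin{lemma}\label{lem:98}
If $b(G)=\kappa^2$ for a power $\kappa>1$ of $p$, then $D_3(G)\ge\frac98\kappa|G|$.
\end{lemma}

\begin{proof}
Fix $\xi_0$ with $d_{\xi_0}=\kappa^2$ and put $\xi^*:=\xi_0\xi^{-1}$. From $Z_\xi\cap Z_{\xi^*}\le Z_{\xi_0}$ we get
\begin{equation}\label{eq:chain}
\kappa^4=[G:Z_{\xi_0}]\le[G:Z_\xi\cap Z_{\xi^*}]\le[G:Z_\xi][G:Z_{\xi^*}]=(d_\xi d_{\xi^*})^2.
\end{equation}
So $d_\xi+d_{\xi^*}\ge2\kappa$ for all $\xi$. Call $\xi$ \emph{tight} if $d_\xi d_{\xi^*}=\kappa^2$. If $\xi$ is not tight, then $d_\xi$ and $d_{\xi^*}$ are powers of $p$ with product at least $p\kappa^2$, and their sum is at least $(p+1)\kappa\ge3\kappa$. If this happens for at least a quarter of all $\xi$, then the average \eqref{eq:avg} is at least $\frac34\kappa+\frac14\cdot\frac32\kappa=\frac98\kappa$. So assume that more than three quarters of all $\xi$ are tight.

We write $V:=G/Z_{\xi_0}$ additively. For tight $\xi$, equality in \eqref{eq:chain} shows that $Z_\xi$ and $Z_{\xi^*}$ contain $Z_{\xi_0}$ and that $V$ is the direct sum of their images. The characters $\xi$ with $Z_\xi\ge Z_{\xi_0}$ form a subgroup of $\Xi$. It contains more than half of $\Xi$, so it equals $\Xi$. Thus every $\xi$ defines an endomorphism $P_\xi$ of $V$ by $\ip{x,y}_\xi=\ip{P_\xi x,y}_{\xi_0}$. These endomorphisms are self-adjoint and satisfy
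\[
P_{\xi\eta}=P_\xi+P_\eta,\qquad P_{\xi_0}=1,\qquad d_\xi^2=|P_\xi V|.
\]

Put $F(\xi):=P_\xi^2-P_\xi$. If $\xi$ is tight, then $P_\xi$ is $0$ on one of the two summands of $V$ and $1$ on the other, so $F(\xi)=0$. Given $\eta,\eta'\in\Xi$, our assumption provides a $\xi$ for which $\xi$, $\xi\eta$, $\xi\eta'$ and $\xi\eta\eta'$ are all tight. Then
\[
P_\eta P_{\eta'}+P_{\eta'}P_\eta=F(\xi\eta\eta')-F(\xi\eta)-F(\xi\eta')+F(\xi)=0 .
\]
It follows that $F$ is a homomorphism. It vanishes on more than half of $\Xi$, so $F=0$. The case $\eta=\eta'=\xi_0$ gives $2V=0$. Hence $V$ is a vector space over $\ff_2$, and the $P_\xi$ are commuting self-adjoint idempotents.

Their joint eigenspaces are mutually orthogonal, hence nondegenerate and of even dimension. We can therefore split $V$ into $n$ planes on each of which every $P_\xi$ is a scalar. Here $2^n=\kappa^2$, so $n\ge2$. Put $\varepsilon_i(\xi):=-1$ if $P_\xi$ is the identity on the $i$th plane, and $\varepsilon_i(\xi):=1$ otherwise. Each $\varepsilon_i$ is a character of $\Xi$ with $\varepsilon_i(\xi_0)=-1$, and
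\[
d_\xi=\prod\nolimits_{i=1}^n\frac{3-\varepsilon_i(\xi)}2 .
\]
Expand this product and average over $\xi$. A product of an odd number of the $\varepsilon_i$ is a nontrivial character and contributes $0$. A product of an even number contributes a nonnegative amount. So the average is at least $(3/2)^n=(9/8)^{n/2}\kappa\ge\frac98\kappa$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:nil}~(i)]
Every subgroup of a nilpotent group is the direct product of its Sylow subgroups. So $\bg(G)$ and $D_3(G)$ are the products of the corresponding numbers for the Sylow subgroups of $G$. The two numbers agree for an abelian group. We may therefore assume that $G$ is a nonabelian $p$-group.

Then $\kappa:=\bg(G)/|G|\ge1$ is a power of $p$, and $\kappa^2\le b(G)$ by lemma~\ref{lem:gauss}. We have to show $D_3(G)\ge\frac98\kappa|G|$. If $\kappa=1$, we use $D_3(G)\ge2|G|-[G:G']\ge\frac32|G|$. If $\kappa^2<b(G)$, then $b(G)\ge2\kappa^2$, and lemma~\ref{lem:degrees} gives $D_3(G)\ge\sqrt2\,\kappa|G|$. The remaining case is lemma~\ref{lem:98}.

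The group $D_8\times D_8$ has $\bg=128$ and $D_3=144$, see \cite[Table~2]{HM}. So the constant is optimal.
\end{proof}

\section{Products of Two Subgroups}\label{sec:two}
\noindent In this section we prove theorem~\ref{th:two}. We use the wreath product construction of \cite[Sec.~7]{CKSU} together with sets of integers without three-term progressions, which \textsc{Coppersmith} and \textsc{Winograd} \cite{CW} brought into the subject. The additional point is that the orderings of an $n$-element set form a single orbit of $\Sym_n$. This turns an arbitrary subset into a double coset, and the loss is negligible.

\begin{proof}[Proof of theorem~\ref{th:two}]
Let $(S,T,U)$ be a TPP triple of $G_0$ that certifies $w$, and put $n_0:=|S||T||U|>1$. Then
\[
(S\times T\times U,\ T\times U\times S,\ U\times S\times T)
\]
is a TPP triple of $G_0^3$, and $D_w(G_0^3)=n_0^{w-\epsilon}$ for some $\epsilon>0$. Its direct powers give, for arbitrarily large $n$, a group $G$ and a TPP triple $(X_1,X_2,X_3)$ of $G$ with
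\[
|X_1|=|X_2|=|X_3|=n\qquad\text{and}\qquad D_w(G)=n^{w-\epsilon}.
\]

By \textsc{Behrend}'s theorem \cite{Behrend} there are $n$ distinct positive integers $x_1,\dots,x_n\le n^{1+o(1)}$ that contain no nontrivial three-term arithmetic progression. Put $m:=2\max_ix_i+1=n^{1+o(1)}$. Then
\begin{equation}\label{eq:ap}
x_i+x_j\equiv2x_l\pmod m\qquad\text{implies}\qquad i=j=l.
\end{equation}

Let $\Sigma:=\Sym_n$ and $\tilde G:=(G^n\times\zz_m^n)\rtimes\Sigma$, where $\Sigma$ permutes the coordinates of both factors. We regard $x:=(x_1,\dots,x_n)\in\zz_m^n$ as an element of $\tilde G$. For $i=1,2,3$ let $E_i\subseteq G^n$ be the set of the $n!$ orderings of $X_i$, and put
\[
Y_i:=x^iE_i\Sigma,\qquad\text{so that}\qquad|Y_i|=(n!)^2 .
\]

\emph{The sets have the TPP.} An element of $Q(Y_i)$ has the form $q_i=x^ie_i\pi_ie_i'^{-1}x^{-i}$ with $e_i,e_i'\in E_i$ and $\pi_i\in\Sigma$. Suppose that $q_1q_2q_3=1$. Modulo the normal subgroup $G^n$ this reads $x\pi_1x\pi_2x\pi_3x^{-3}=1$. Hence $\pi_1\pi_2\pi_3=1$ and, in the additive group $\zz_m^n$,
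\[
\pi_1\cdot x+\pi_1\pi_2\cdot x=2x .
\]
Applying \eqref{eq:ap} in each coordinate gives $\pi_1=\pi_1\pi_2=1$, so all $\pi_i$ are trivial. Now $q_i=e_ie_i'^{-1}\in G^n$, and the TPP of $(X_1,X_2,X_3)$, applied in each coordinate, gives $q_1=q_2=q_3=1$.

\emph{The sets are translates of products of two subgroups.} Fix $e\in E_i$. Since $\Sigma$ is transitive on $E_i$, we have $Y_i=x^i\Sigma e\Sigma$. With $g:=x^ie$ it follows that
\[
Y_ig^{-1}=H_iK_i,\qquad\text{where}\quad H_i:=x^i\Sigma x^{-i}\quad\text{and}\quad K_i:=g\Sigma g^{-1}.
\]
Right translation changes neither the TPP nor the size.

\emph{The triple certifies $w$.} By lemma~\ref{lem:degrees}~(iii) we have $D_w(\tilde G)\le(n!)^{w-1}(m\,n^{w-\epsilon})^n$. Since $n!\ge(n/3)^n$,
\[
\frac{(|Y_1||Y_2||Y_3|)^{w/3}}{D_w(\tilde G)}\ge\frac{(n!)^{w+1}}{(m\,n^{w-\epsilon})^n}\ge\Bigl(\frac{n^{1+\epsilon}}{3^{w+1}m}\Bigr)^n .
\]
As $m=n^{1+o(1)}$, the right-hand side exceeds $1$ for large $n$.
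\end{proof}

Together with \cite[Secs.~6.3 and 7]{CKSU}, this shows that products of two subgroups certify $2.41$.

\section{Consequences for the Search}
\noindent Our results leave one case of the conjecture \eqref{eq:conj} open, and they describe where a computer search such as the one in \cite{HM} would have to look.

\begin{OB}
Suppose that a TPP triple of subgroups of $G$ has size greater than $D_3(G)$. Then all three subgroups are nonabelian, and they do not generate a nilpotent group of class $2$. The size lies strictly between $D_3(G)$ and $b(G)|G|$.
\end{OB}

\begin{proof}
This follows from theorems~\ref{th:main} and~\ref{th:nil}~(i), because $D_3(N)\le D_3(G)$ for every subgroup $N\le G$. To see the last inequality, note that each irreducible character of $N$ occurs in some $\chi_N$, and that the cubes of the degrees of the constituents of $\chi_N$ add up to at most $\chi(1)^3$.
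\end{proof}

Inequality \eqref{eq:key} is a further filter, and it can be evaluated from character tables before any TPP test is run. By itself it cannot close the remaining gap. If $U$ is the diagonal subgroup of $D_8\times D_8$, the smallest right-hand side of \eqref{eq:key} is $20$. This gives $|S||T||U|\le160$, while the sum of the cubes is $144$.

\end{document}
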